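# Statistical Learning from Training Samples with Unknown Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often pooled from several sources, each of which selects individuals by its own rule and records only some of their attributes. When the biasing functions are known, Clémençon and Laforgue showed that a reweighted form of Empirical Risk Minimization learns at the usual rate $n^{-1/2}$. This article determines what can be learned when these functions are unknown. The learner is told which variables each source records and which variables drive its selection, and the latter need not be recorded. To every such design we attach a depth $r\in\{0,1,\dots,\infty\}$, computable in polynomial time. We prove that the worst-case minimax excess risk is of order $n^{-1/2^{r+1}}$. Thus the only possible rates are $n^{-1/2},n^{-1/4},n^{-1/8},\dots$, each of them occurs, and infinite depth means that the target is not identifiable. A single reweighting procedure attains the rate, up to a constant for discrete selection variables and up to a logarithm for biasing functions in VC-type classes. No rank or completeness condition is used.

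## 1. Introduction

In statistical learning, one looks for a decision rule $\theta$ with small risk $L_P(\theta)=\mathbb E_P[\psi(Z,\theta)]$ under an unknown distribution $P$. Given $n$ independent draws from $P$, Empirical Risk Minimization (ERM) over a class of finite VC dimension has excess risk of order $n^{-1/2}$. In practice, the data often consist of $K$ samples, the $k$-th being drawn from a distribution proportional to $\omega_k\,dP$. This is the biased sampling model of Vardi [23] and Gill, Vardi and Wellner [11]. Clémençon and Laforgue [5] proved that the rate $n^{-1/2}$ is preserved in this model if the biasing functions $\omega_k$ are known and their supports overlap enough. They left open the case of partially known biasing functions, and noted that their framework excludes certain patterns of missing variables.

Several lines of work relax these requirements. Parametric biasing functions are studied in [10, 4], approximately known ones in [6], and incomplete samples under known shifts in [3]. Learnability from known conditioning sets is characterized in [14]. A sample that records its own selection variables reveals a conditional distribution of $P$, whatever its biasing function. The recovery of a law from its conditionals is a classical subject [9, 1, 8], and efficiency theory for functionals assumed to be identified from such data is developed in [16, 13]. Graphical methods search for identifying formulas in a given causal model [2, 21]. The hardest case is selection on variables that the sample does not record. It is usually handled through an invertibility or completeness condition [7, 17, 15], although a functional may be identified even when the nuisance function is not [18]. To our knowledge, no earlier result gives the best learning rate for an arbitrary collection of such samples, or decides whether learning from them is possible.

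We answer both questions. Sample $k$ is selected by an unknown function of a set $S_k$ of variables, and records a set $O_k$ of variables. These sets are arbitrary. A graph algorithm, run in rounds, shrinks the sets $S_k$, and the *depth* $r$ is the first round at which some sample recording the arguments of the loss is left with an empty set. Theorems 1 and 2 show that the optimal rate is

$$n^{-1/2^{r+1}}.$$

The algorithm has two rules. The first contracts cycles, and is a form of the classical argument that a Gibbs sampler has a unique stationary law [1, 8]. The second uses samples selected on unrecorded variables. Such a sample does not reveal any conditional distribution of $P$, and its own bias may remain unidentified. It can nevertheless identify the biases of other samples, at the cost of a square root in the rate. The main work is to prove that these two rules are exhaustive and that every square root is necessary. The exponents are reminiscent of Sturm's error bounds for linear matrix inequalities [19], which we do not use. The lower bound borrows three standard devices: moment matching, additive secret sharing and Le Cam's two-point method.

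Section 2 describes the model, the depth and the learning procedure. Section 3 states the results and proves the stability estimate behind the upper bound. A small example and the remaining proofs are given in the Appendix.

## 2. Background and Preliminaries

We write $Q[f]=\int f\,dQ$. A class of functions has *dimension at most* $d\ge1$ if, for every probability $Q$ and every $\zeta\in(0,1]$, it can be covered by $(e/\zeta)^d$ balls of radius $\zeta$ in $L_2(Q)$. Bounded VC-subgraph classes have finite dimension [22, Theorem 2.6.7]. As usual, suprema and minimizers are assumed measurable.

### 2.1 Unknown Biases and Missing Variables – The Statistical Framework

Let $V$ be a finite set, and let $Z=(Z_v)_{v\in V}$ have law $P$ on a product of measurable spaces $\mathcal Z_v$. For $F\subseteq V$, put $Z_F=(Z_v)_{v\in F}$. A *design* is a family $(S_k,O_k)_{k\le K}$ of pairs of subsets of $V$. We observe $K$ independent i.i.d. samples, of sizes $n_k$ with sum $n$ and with empirical distributions $\widehat P_k$. The law $P_k$ of sample $k$ is given, for functions $f$ of $z_{O_k}$, by

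$$P_k[f]=\mathbb E_P[u_k(Z_{S_k})f(Z_{O_k})],\qquad u_k=\frac{\omega_k}{\mathbb E_P[\omega_k(Z_{S_k})]}.$$

The design is known, whereas $P$ and the $\omega_k$ are not. The loss $\psi(z_A,\theta)\in[0,1]$, $\theta\in\Theta$, depends on a nonempty set $A\subseteq V$ of variables. Let $S=\bigcup_kS_k$.

**Assumption 1.** For some $\varepsilon>0$, each $\omega_k$ takes values in $[\varepsilon,1]$, and the law of $Z_S$ has a density with values in $[\varepsilon,1/\varepsilon]$ with respect to some unknown product probability $\mu$.

This is our overlap condition. It does not restrict the law of the other variables given $Z_S$.

Call sample $k$ *transparent* if $S_k\subseteq O_k$, and *opaque* otherwise. A *coalition* is a possibly empty set $\Lambda$ of opaque samples such that $S_l\subseteq O_{l'}$ for all distinct $l,l'\in\Lambda$. Put

$$N_\Lambda=\{k\text{ transparent}: S_l\subseteq O_k\text{ for all }l\in\Lambda\}.$$

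A *state* $T$ assigns a set $T_k\subseteq S_k$ to each transparent sample. Its graph $G(T)$ has the transparent samples as vertices, and an arc $k\to j$ whenever $k\ne j$ and $T_j\subseteq O_k$. Paths and cycles are directed and simple. To *contract* a path or a cycle is to replace each set $T_k$ along it by the intersection of these sets.

**Definition (Depth).** Start from $T_k=S_k$.

- In round $0$, contract cycles of the current graph until no contraction changes the state. Call the result $T^0$.
- In round $s\ge1$, start from $T^{s-1}$ and contract cycles and bridged paths of the current graph until no contraction changes the state. Call the result $T^s$. A path from $k$ to $k'$ is *bridged* if it lies in $N_{\{l,l'\}}$ for a coalition $\{l,l'\}$, where $l=l'$ is allowed, such that
$$T^{s-1}_k\subseteq O_l\qquad\text{and}\qquad T^{s-1}_{k'}\subseteq O_{l'}.$$

For $B\subsetneq A$, let $r(A\mid B)$ be the least $s$ such that some transparent $k$ has $A\subseteq O_k$ and $T_k^s\subseteq B$, or $\infty$ if there is none. The *depth* of $A$ is $r(A)=r(A\mid\emptyset)$.

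The endpoint condition refers to the previous round, while the arcs refer to the current state.

The order of the contractions is irrelevant. Indeed, let $T'$ be one outcome of a round, and let $T$ be a state with $T'_k\subseteq T_k$ for all $k$. A cycle or bridged path of $G(T)$ is also one of $G(T')$, so $T'$ is constant along it, and contracting it preserves the inclusions. Hence any two outcomes contain each other.

Each $T_k$ is an intersection of some of the $S_j$, so at most $K^2$ contractions ever change the state. They can be found by reachability computations, and the depth is therefore computable in polynomial time.

**Example 1 (Complete records).** If $O_k=V$ for all $k$, the depth is $0$ when $\bigcap_kS_k=\emptyset$ and infinite otherwise. For instance, a sample selected on age and a sample selected on education, both by unknown rules, form a design of depth $0$.

**Example 2 (Selection on an unrecorded variable).** Let $X$ be an outcome and $U$ a covariate. A case-control study selects on $X$ and records $(X,U)$. An unbiased survey records $U$. A web panel selects on $U$ but records only $X$. In the notation $(S_k;O_k)$, the design is

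$$(X;XU),\qquad(\emptyset;U),\qquad(U;X).$$

The only arc is $1\to2$, and sample $3$ bridges it. So $\{X\}$ and $\{X,U\}$ have depth $1$. Without the panel, their depth is infinite.

**Example 3 (Every depth occurs).** Take the sample $k_0=(\emptyset;X_0)$ and, for $1\le i\le r$, the samples $k_i=(X_i;X_{i-1}X_i)$ and $l_i=(X_{i-1};X_i)$. There is no coalition of size two, and $N_{\{l_i\}}=\{k_{i-1},k_i\}$. The arc $k_i\to k_{i-1}$ is bridged only in the rounds after $T_{k_{i-1}}$ has become empty, and no cycle ever changes the state. Hence $\{X_r\}$ has depth $r$, with $K=2r+1$.

**Example 4 (Two opaque samples acting together).** In the design $(X;XYUW)$, $(Y;YUW)$, $(U;XW)$, $(W;YU)$, the coalition $\{3,4\}$ bridges the arc $1\to2$, so $r(V)=1$. Removing either opaque sample makes the depth infinite.

### 2.2 Learning the Weights – Extending the ERM Approach

**Assumption 2.** Each $\omega_k$ belongs to a known class $\mathcal W_k$ of functions of $z_{S_k}$ with values in $[\varepsilon,1]$. The class $\mathcal W_k$ is stable under freezing some of the variables at fixed values.

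For discrete selection variables, $\mathcal W_k$ may consist of all such functions. Clipped generalized linear models with an intercept are another example.

Let $\mathcal U_k=\{\omega/\Omega:\omega\in\mathcal W_k,\ \Omega\in[\varepsilon,1]\}$, so that $u_k\in\mathcal U_k$, and let $\mathcal R=\bigcup_k\{w/w':w,w'\in\mathcal U_k\}$. Denote by $\Phi_{kj}$ the set of functions $f-g$, with $f\in\mathcal R$ and $g\in\mathcal R\cup\{0\}$, that depend only on $z_{O_k\cap O_j}$. For $\boldsymbol w\in\prod_k\mathcal U_k$, put $w_\Lambda=\prod_{l\in\Lambda}w_l$, with $w_\emptyset=1$. Our substitute for Vardi's equations is the system

$$P_k\Big[\phi\,\frac{w_\Lambda}{w_k}\Big]=P_j\Big[\phi\,\frac{w_\Lambda}{w_j}\Big],\tag{2.1}$$

indexed by coalitions with $|\Lambda|\le2$, samples $k,j\in N_\Lambda\cup\Lambda$ and functions $\phi\in\Phi_{kj}$.

Each integrand depends only on variables recorded by the corresponding sample, because the factor $w_k$ cancels when $k\in\Lambda$. The true $\boldsymbol u=(u_k)$ is a solution, since both sides then equal $\mathbb E_P[\phi u_\Lambda]$.

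> **ERM with unknown biases.**
>
> 1. Let $\widehat\Delta(\boldsymbol w)$ be the least $\Delta\ge0$ such that, for every equation of (2.1),
> $$\big|\widehat P_k[\phi w_\Lambda/w_k]-\widehat P_j[\phi w_\Lambda/w_j]\big|\le\Delta\big(\|\phi\|_{L_2(\widehat P_k)}+\Delta\big).$$
> Choose $\widehat{\boldsymbol w}$ minimizing $\widehat\Delta$ to within $1/n$.
> 2. Choose a transparent $k$ with $A\subseteq O_k$ and $T_k^{r(A)}=\emptyset$.
> 3. Output a minimizer $\tilde\theta_n$ of
> $$\widetilde L_n(\theta)=\frac{\widehat P_k[\psi(\cdot,\theta)/\widehat w_k]}{\widehat P_k[1/\widehat w_k]}.$$

Step 1 is in general a nonconvex problem, and we study only its statistical properties.

## 3. Empirical Risk Minimization under Unknown Biases

We first control approximate solutions of (2.1), then deduce generalization bounds, and finally show that the rates cannot be improved.

### 3.1 Stability of the Solutions

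**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $\delta\in[0,1]$, and suppose that $\boldsymbol w\in\prod_k\mathcal U_k$ satisfies every equation of (2.1) with error at most $\delta(\|\phi\|_{L_2(P)}+\delta)$. Then, for every transparent $k$ and every $s\ge0$, the ratio $u_k/w_k$ lies within $L_2(P)$-distance $C\delta^{1/2^s}$ of a function of $z_{T_k^s}$. The constant $C$ depends only on $K$ and $\varepsilon$.*

*Proof.* Implicit constants depend only on $K$ and $\varepsilon$. Put $h_k=u_k/w_k\in\mathcal R$ for every $k$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. The inner product $\langle f,g\rangle_\Lambda=\mathbb E_P[w_\Lambda fg]$ defines an equivalent norm on functions of $z_S$. The hypothesis gives

$$|\langle h_k-h_j,\phi\rangle_\Lambda|\lesssim\delta(\|\phi\|+\delta)\qquad(k,j\in N_\Lambda\cup\Lambda,\ \phi\in\Phi_{kj}).\tag{3.1}$$

Let $\Pi_F$ integrate out the variables outside $F$ under $\mu$. These operators are commuting orthogonal projections with $\Pi_F\Pi_{F'}=\Pi_{F\cap F'}$. Therefore

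$$\|f-\Pi_{\cap_iF_i}f\|\le\sum_i\|f-\Pi_{F_i}f\|.\tag{3.2}$$

Freezing the variables outside $F$ at a point drawn from $\mu$ changes $f$ by an expected squared norm of $2\|f-\Pi_Ff\|^2$. So each $f\in\mathcal R$ has a *section* $f^F\in\mathcal R$, depending only on $z_F$, with $\|f-f^F\|\le\sqrt2\,\|f-\Pi_Ff\|$.

Put $\eta=\delta^{1/2^s}$. We claim that, throughout round $s$, the current state satisfies

$$\|h_k-\Pi_{T_k}h_k\|\lesssim\eta\quad\text{for every transparent }k.\tag{3.3}$$

The left side vanishes in the initial state, and the bound at the start of a round follows from the previous round. At most $K^2$ contractions change the state, so it suffices to show that one contraction preserves (3.3), with a larger constant.

Let $k_0\to\dots\to k_p$ be the cycle (with $k_p=k_0$) or bridged path being contracted. Put

$$F=\bigcap_iT_{k_i},\qquad\mathcal E^2=\sum_{i=1}^p\|h_{k_{i-1}}-h_{k_i}\|^2.$$

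By (3.2) and (3.3), $\|h_{k_i}-\Pi_Fh_{k_i}\|\lesssim\mathcal E+\eta$ for all $i$. It remains to prove that $\mathcal E\lesssim\eta$.

For a cycle, take $\Lambda=\emptyset$ and $g=h_{k_0}^F$, so that $\|h_{k_i}-g\|\lesssim\mathcal E+\eta$. For a bridged path, take $\Lambda=\{l,l'\}$ and $g=0$, and note that $\delta\le\eta^2$ because $s\ge1$. In both cases, $\delta\|h_{k_i}-g\|\lesssim\eta(\mathcal E+\eta)$.

For each arc $k\to j$ of the cycle or path, the function $\phi=h_j^{T_j}-g$ belongs to $\Phi_{kj}$, and

$$\|h_k-h_j\|_\Lambda^2=\|h_k-g\|_\Lambda^2-\|h_j-g\|_\Lambda^2-2\langle h_k-h_j,h_j-h_j^{T_j}\rangle_\Lambda-2\langle h_k-h_j,\phi\rangle_\Lambda.$$

The last two terms are $O(\eta(\mathcal E+\eta))$, by (3.3) and (3.1) respectively. Summing over the arcs gives

$$\mathcal E^2\lesssim\Big|\|h_{k_0}-g\|_\Lambda^2-\|h_{k_p}-g\|_\Lambda^2\Big|+\eta(\mathcal E+\eta).\tag{3.4}$$

For a cycle the first term vanishes, and $\mathcal E\lesssim\eta$ follows.

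For a bridged path, write $k=k_0$ and $k'=k_p$, and let $\approx$ denote equality up to $O(\eta^2)$. By (3.3) for round $s-1$, the function $h_k$ is within $O(\eta^2)$ of its section on $T_k^{s-1}$, which belongs to $\Phi_{kl}$. Applying (3.1) to this section, and arguing likewise for $k'$, we get

$$\|h_k\|_\Lambda^2\approx\langle h_k,h_l\rangle_\Lambda,\qquad\|h_{k'}\|_\Lambda^2\approx\langle h_{k'},h_{l'}\rangle_\Lambda.$$

If $l=l'$, then $h_l\in\Phi_{kk'}$, so $\langle h_k,h_l\rangle_\Lambda\approx\langle h_{k'},h_l\rangle_\Lambda$. If $l\ne l'$, then $h_l\in\Phi_{kl'}$ and $h_{l'}\in\Phi_{lk'}$, so

$$\langle h_k,h_l\rangle_\Lambda\approx\langle h_{l'},h_l\rangle_\Lambda\approx\langle h_{k'},h_{l'}\rangle_\Lambda.$$

In either case the first term of (3.4) is $O(\eta^2)$, and again $\mathcal E\lesssim\eta$. ∎

### 3.2 Generalization Ability of the Reweighted Minimizers

**Assumption 3.** The classes $\mathcal W_k$ have dimension at most $d$, the class $\{\psi(\cdot,\theta):\theta\in\Theta\}$ has dimension at most $d_\Theta$, and $n_k\ge\lambda n$ for all $k$ and some $\lambda>0$.

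**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $r=r(A)<\infty$. There is a constant $C$, depending only on $K,\varepsilon,\lambda$, such that for all $n\ge2$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$L_P(\tilde\theta_n)-\inf_\Theta L_P\le2\sup_\Theta|\widetilde L_n-L_P|\le C\sqrt{\frac{d_\Theta}{n}}+C\Big(\frac{d\log n+\tau}{n}\Big)^{1/2^{r+1}}.$$

*If $\mathcal Z_S$ is finite, the term $d\log n$ may be omitted, and $C$ then depends also on $|\mathcal Z_S|$.*

The proof is in Appendix B.1. The complexity of the decision class appears only in the term of order $n^{-1/2}$. At depth $0$, as in the age and education example, ignorance of the biasing functions leaves the exponent of [5] unchanged.

### 3.3 Optimality of the Rates

The next result provides, for every design, two models that are hard to distinguish and call for opposite decisions.

**Proposition 2.** *Fix a design and sets $B\subsetneq A\subseteq V$, and put $r=r(A\mid B)$. There exist finite spaces $\mathcal Z_v$, a function $y:\mathcal Z_A\to\{-1,1\}$ and constants $\varepsilon,c,C,t_*>0$ with the following property. For each $t\in(0,t_*]$, there are two models $(P,\boldsymbol\omega)$ and $(Q,\boldsymbol\omega')$ satisfying Assumption 1 such that*

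$$\mathbb E_P[y\mid Z_B]\le-ct,\qquad\mathbb E_Q[y]\ge ct.$$

*Their sampling laws satisfy $\max_k\chi^2(Q_k,P_k)\le Ct^{2^{r+1}}$ if $r<\infty$, and $Q_k=P_k$ for all $k$ if $r=\infty$.*

The construction, given in Appendix B.2, uses one layer of variables for each round. The layers have amplitudes of order $t,t^2,t^4,\dots$, and each one cancels the second-order discrepancy left by the layer above it.

**Theorem 2.** *Fix a design and a nonempty $A\subseteq V$, and put $r=r(A)$. There exist finite spaces $\mathcal Z_v$, constants $\varepsilon,c>0$ and a $0$–$1$ loss $\psi(z_A,\theta)$ with $|\Theta|=2$ such that, for all sample sizes and every learning rule $\hat\theta$,*

$$\sup_{P,\boldsymbol\omega}\ \mathbb E\Big[L_P(\hat\theta)-\min_\Theta L_P\Big]\ge\begin{cases}c\,n^{-1/2^{r+1}}&\text{if }r<\infty,\\ c&\text{if }r=\infty.\end{cases}$$

*The supremum is over the models satisfying Assumption 1.*

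*Proof.* Apply Proposition 2 with $B=\emptyset$, and take $\Theta=\{-1,1\}$ and $\psi=\mathbb I\{y\ne\theta\}$. If $r=\infty$, let $t=t_*$. Otherwise let $t=c'n^{-1/2^{r+1}}$, with $c'\le t_*$ so small that $nCt^{2^{r+1}}\le1/2$. The two laws of the data then have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$ by Pinsker's inequality. The optimal decisions are opposite, so $\hat\theta$ is wrong with probability at least $1/4$ under one of the models. A wrong decision has excess risk $|\mathbb E[y]|\ge ct$. ∎

On these finite spaces, Theorem 1 applies with $\mathcal W_k$ equal to the set of all functions into $[\varepsilon,1]$. Integrating its tail bound shows that, when $r<\infty$ and $n_k\ge\lambda n$, the minimax excess risk is exactly of order $n^{-1/2^{r+1}}$. In Example 3, the sample size needed for a small fixed accuracy exponent to be reached is thus governed by the power $2^{(K+1)/2}$: excess risk $\alpha$ requires order $\alpha^{-2^{(K+1)/2}}$ observations. With known biasing functions, order $\alpha^{-2}$ would suffice.

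Prediction may require only a conditional law, and the same rounds decide when it can be recovered.

**Corollary 1.** *Let $B\subsetneq A$. The sampling laws determine the conditional law of $Z_A$ given $Z_B$, on all spaces and among all models satisfying Assumption 1, if and only if $r(A\mid B)<\infty$.*

*Proof.* Necessity follows from Proposition 2. Conversely, suppose that $(P,\boldsymbol\omega)$ and $(Q,\boldsymbol\omega')$ have the same sampling laws. Then $w_k=\omega_k'/\mathbb E_Q[\omega_k']$ solves (2.1) exactly. Apply Proposition 1 with $\delta=0$, taking for $\mathcal W_k$ all measurable functions into $[\varepsilon,1]$. For some transparent $k$ with $A\subseteq O_k$, the ratio $u_k/w_k$ is almost surely a function of $Z_B$. This ratio is the density of the law of $Z_{O_k}$ under $Q$ with respect to its law under $P$, so the conditional laws agree. ∎

**Remark (Scope).** The lower bounds describe the worst case for a design, over sufficiently large alphabets and for sufficiently small $\varepsilon$. Further assumptions on $P$, such as a quantitative rank condition, can give faster rates. Unlike [5], we do not allow the biasing functions to vanish. The dependence on $d$, $K$ and $\varepsilon$ is not claimed to be optimal.

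## 4. Conclusion

When the biasing functions are unknown, the difficulty of learning is determined by one integer, which can be computed from the lists of selection variables and recorded variables before any data are collected. Depth $0$ gives the rate of unbiased learning, each further round halves the exponent, and infinite depth rules out identification. Extending this classification to biasing functions that may vanish, and to samples of very unequal sizes, remains open.

## Appendix A. A Simple Example

Both effects of an opaque sample can be seen by hand in Example 2.

Suppose that $P$ and $Q$ give the same sampling laws, and let $h=dQ/dP$. The first sample forces $h$ to be a function of $X$, and the second gives $\mathbb E_P[h\mid U]=1$. If $u$ and $w$ are the normalized biasing functions of the panel in the two models, the third gives $\mathbb E_P[u\mid X]=h\,\mathbb E_P[w\mid X]$. Hence

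$$\mathbb E_P[w(h-1)^2]=\mathbb E_P[u(h-1)]-\mathbb E_P[w(h-1)]=0,$$

and $Q=P$.

To see the square root, let $X$ and $U$ take values $\pm1$. Let $P$ have density $1+2tXU$ with respect to the uniform law, and let $dQ=(1+tX)\,dP$. Under $P$, take $\omega_1\propto1+tX$ and $\omega_3\propto1+U/2$. Under $Q$, take constant biasing functions. Samples $1$ and $3$ have identical laws in the two models, and the means of sample $2$ differ by $2t^2$. The means of $X$ differ by $t$, so a difference of order $n^{-1/4}$ cannot be detected reliably.

## Appendix B. Technical Proofs

### B.1 Proof of Theorem 1

We use two standard bounds. Let $\mathcal G$ be a class of functions bounded by $1$, of dimension at most $D$, and let $\widehat Q$ be the empirical measure of $N$ draws from $Q$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, every $f\in\mathcal G$ satisfies

$$|\widehat Q[f]-Q[f]|\le C\sqrt{(D+\tau)/N},\tag{B.1}$$

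$$|\widehat Q[f]-Q[f]|\le C\varrho\,(\|f\|_{L_2(Q)}+\varrho),\qquad\varrho^2=(D\log(eN)+\tau)/N,\tag{B.2}$$

where $C$ is universal. The first is the entropy integral bound [22] combined with the bounded differences inequality. For the second, consider the subclass where $\|f\|_{L_2(Q)}\le a$, with $a\ge N^{-1/2}$. By [12, Proposition 2.1], its expected maximal deviation is $O(a\varrho+\varrho^2)$. Talagrand's inequality [20] and a union bound over dyadic values of $a$ then give (B.2).

Now put $\rho^2=(d\log n+\tau)/n$, and let constants depend on $K,\varepsilon,\lambda$. We may assume that $\rho$ is below a small constant, since the theorem is trivial otherwise.

The functions $\phi w_\Lambda/w_k$ and $\phi^2$ arising from (2.1) are bounded Lipschitz combinations of boundedly many members of the classes $\mathcal W_j$ and of constants in $[\varepsilon,1]$. They therefore form classes of dimension $O(d)$. Likewise, the functions $\psi(\cdot,\theta)/w_k$ and $1/w_k$ form a class of dimension $O(d+d_\Theta)$. So, with probability at least $1-e^{-\tau}$, the bound (B.1) holds for the latter class in the sample chosen at Step 2, and, for every $k$,

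$$|\widehat P_k[f]-P_k[f]|\lesssim\rho\,(\|\phi\|_{L_2(P)}+\rho)\qquad\text{for all }f=\phi w_\Lambda/w_k\text{ and }f=\phi^2.\tag{B.3}$$

We work on this event. Taking $f=\phi^2$ shows that $\|\phi\|_{L_2(\widehat P_k)}+\rho$ and $\|\phi\|_{L_2(P)}+\rho$ agree up to constant factors. Since $\boldsymbol u$ solves (2.1), it follows that $\widehat\Delta(\boldsymbol u)\lesssim\rho$, and hence $\widehat\Delta(\widehat{\boldsymbol w})\lesssim\rho$. By (B.3) again, $\widehat{\boldsymbol w}$ satisfies the hypothesis of Proposition 1 with $\delta=O(\rho)$.

For the sample $k$ chosen at Step 2, the function $h=u_k/\widehat w_k\ge\varepsilon^2$ is therefore within $O(\rho^{1/2^r})$ of a constant. Uniformly in $\theta$,

$$\frac{P_k[\psi(\cdot,\theta)/\widehat w_k]}{P_k[1/\widehat w_k]}=\frac{\mathbb E_P[h\,\psi(Z_A,\theta)]}{\mathbb E_P[h]}=L_P(\theta)+O(\rho^{1/2^r}).$$

By (B.1), the left side differs from $\widetilde L_n(\theta)$ by $O(\sqrt{d_\Theta/n}+\rho)$. This proves the main bound.

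If $\mathcal Z_S$ is finite, put $\rho^2=\tau/n$ and let constants depend also on $|\mathcal Z_S|$. We may take $d\le|\mathcal Z_S|$. By Bernstein's inequality, each cell of $\mathcal Z_{S\cap O_k}$ with probability $p$ has empirical frequency $p+O(\rho\sqrt p+\rho^2)$. Summing over cells and applying the Cauchy–Schwarz inequality gives (B.3). The rest of the proof is unchanged. ∎

### B.2 Proof of Proposition 2

Constants now depend on the design and on $A,B$, but never on $t$. Signed measures on finite sets are identified with their mass functions, and $M|_I$ denotes the marginal of $M$ on a set $I$ of coordinates.

#### Step 0. Reduction to attached coordinates

It suffices to build the two models on finitely many finite-valued *coordinates*, each *attached* to a nonempty subset of $V$, under the following conventions. Sample $k$ observes the coordinates attached to subsets of $O_k$, and its biasing function depends only on those attached to subsets of $S_k$. Constant coordinates may be attached to $\emptyset$ and ignored.

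Indeed, identify the values of a coordinate attached to $F$ with a cyclic group. Split it into shares indexed by $v\in F$, drawn uniformly subject to their sum being its value, independently for different coordinates. Let $Z_v$ collect all shares indexed by $v$. A proper subfamily of the shares of a coordinate is uniform and independent of all the coordinates. Hence, for every $O\subseteq V$, the vector $Z_O$ determines the coordinates attached to subsets of $O$, and is generated from them by a fixed Markov kernel. This remains true after reweighting by a function of the coordinates.

If all masses and biasing functions are bounded above and below by positive constants, Assumption 1 holds after normalization, with $\mu$ uniform.

If $r=0$, we take constant biasing functions and a single coordinate $y\in\{-1,1\}$ attached to $A$, with mean $-t$ under $P$ and $t$ under $Q$. From now on, $r\ge1$.

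#### Step 1. Two elementary tools

**Lemma 1.** *Given finitely many Gaussian laws $\mathcal N(a,\alpha)$ with $\alpha>0$, there are a finite set $\mathcal X\subset\mathbb R$ containing $0$ and $1$, and $c>0$, with the following property. For each of these laws and every small $t>0$, there is a probability $p\ge c$ on $\mathcal X$ such that*

$$\sum_xp(x)e^{mt(x-a)}=e^{m^2t^2\alpha/2},\qquad m=0,\dots,K+1.$$

*Proof.* Put $\Gamma_t(x)=\big(((e^{tx}-1)/t)^m\big)_{0\le m\le K+1}$ and $\Gamma_0(x)=(x^m)_{0\le m\le K+1}$. If $G\sim\mathcal N(a,\alpha)$, the required equations are equivalent to $\sum_xp(x)\Gamma_t(x)=\mathbb E[\Gamma_t(G)]$.

The point $\mathbb E[\Gamma_0(G)]$ is interior to the convex cone generated by $\Gamma_0(\mathbb R)$. Otherwise, a separating linear form would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. The point is therefore interior to the cone generated by $\Gamma_0(\mathcal X)$ for some finite $\mathcal X\supseteq\{0,1\}$, which we choose common to all the laws.

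Subtracting a small multiple of $\sum_{x\in\mathcal X}\Gamma_0(x)$ keeps the point in this cone, so there is a strictly positive solution at $t=0$. The linear system has full row rank at $t=0$, and both of its sides are continuous in $t$. Nearby solutions therefore exist for small $t$. ∎

For $0<t\le1$ and a pair of signed measures, put $\|(M,M')\|_t=\|M\|_1+\|M'-M\|_1/t$. Given $|\beta|\le t$, define the *extension of $(M,M')$ with offset $\beta$* to a new coordinate $x_F$ by

$$\widetilde M(x,1)=\frac{e^{-\beta}M'(x)-M(x)}{e^t-1},\qquad\widetilde M(x,0)=M(x)-\widetilde M(x,1),\qquad\widetilde M'=e^{tx_F+\beta}\widetilde M,$$

with zero mass at the other values of $x_F$. The following properties are immediate from the formulas.

- **(E1)** Summing over $x_F$ returns $(M,M')$.
- **(E2)** The norm $\|\cdot\|_t$ grows by at most a universal factor.
- **(E3)** If $M$ and $M'$ both sum to zero over some old coordinate, so do $\widetilde M$ and $\widetilde M'$.

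#### Step 2. One layer

Fix a round $s$, and call the distinct sets among the $T_k^s$ the *nodes*. For any sample $k$, let $I_k$ be the set of nodes contained in $O_k$.

Transparent samples with the same set are joined by arcs in both directions, and $T^s$ is constant on the strongly connected components of $G(T^s)$. So the nodes correspond exactly to these components. We can therefore order the nodes so that, for every transparent $k$, the node $T_k^s$ comes last in $I_k$. If $\emptyset$ is a node, it comes first. It also follows that $T_k^s$ determines $T_k^{s+1}$, because arcs persist from one round to the next.

Fix a coalition $\Lambda$. We use the following terms.

- A node is *active* if it equals $T_k^s$ for some $k\in N_\Lambda$.
- A set is *exposed* if it is empty or contained in $O_l$ for some $l\in\Lambda$.
- For $s\ge1$, a node is *pinned* if it equals $T_k^s$ for some $k\in N_\Lambda$ with $T_k^{s-1}$ exposed. No node is pinned for $s=0$.

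Pinned nodes are active and exposed.

**Lemma 2.** *There are finite sets $\mathcal X_F\subset\mathbb R$ indexed by the nodes, with $\mathcal X_\emptyset=\{0\}$ and $\mathcal X_F\supseteq\{0,1\}$ otherwise, and constants $c_0,C_0>0$, such that the following holds for every coalition $\Lambda$ and every small $t>0$.*

*For $0\le m\le K$ and each exposed active node $F$, there is a number $\beta_{m,F}$ with $|\beta_{m,F}|\le C_0t^2$, which is zero if $F$ is pinned. For any choice of numbers $\beta_{m,F}\in[-c_0t,c_0t]$ at the other active nodes, there are measures $M_m,M'_m$ on $\prod_F\mathcal X_F$, with all masses in $[c_0,C_0]$, such that*

$$M'_m|_{I_k}=e^{tx_F+\beta_{m,F}}M_m|_{I_k}\qquad(k\in N_\Lambda,\ F=T_k^s),\tag{B.4}$$

$$M'_m|_{I_l}=M_{m+1}|_{I_l}\qquad(l\in\Lambda,\ m<K).\tag{B.5}$$

*Proof.* For distinct active nodes, write $E\prec F$ if a path of $G(T^s)$ inside $N_\Lambda$ leads from a sample with set $F$ to a sample with set $E$. This is a partial order, compatible with the order fixed above. For $F$ active, let $J_F$ consist of the active nodes $E\preceq F$ and all inactive nodes. Then $I_k\subseteq J_{T_k^s}$ for $k\in N_\Lambda$.

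*Pinned nodes are pairwise incomparable.* If $\Lambda=\emptyset$, only $\emptyset$ can be pinned. Otherwise, suppose that $E\prec F$ are pinned through samples $k'$ and $k$ respectively. There is then a path from $k$ to $k'$ inside $N_\Lambda$, with $T_k^{s-1}\subseteq O_l$ and $T_{k'}^{s-1}\subseteq O_{l'}$ for some $l,l'\in\Lambda$. This path is bridged in round $s$, so $E=F$, a contradiction.

*Choice of variances.* Put $\alpha_\emptyset=0$, and $\alpha_F=1$ for each nonempty active node that is not pinned. For nonempty pinned $F$, put $\alpha_F=K-\sum_{E\prec F}\alpha_E$. This is at least $1$, since there are at most $K-1$ nodes below $F$ and none of them is pinned. Let $\bar\alpha_F=\sum_{E\preceq F}\alpha_E$.

If $\emptyset$ is pinned, it lies below every other active node and so is the only pinned node. In that case put $\alpha_*=0$, and otherwise put $\alpha_*=K$. Then $\bar\alpha_F=\alpha_*$ for every pinned $F$.

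*A first solution.* For active $F$, define linear forms recursively by $\xi_F=x_F-\sum_{E\prec F}\xi_E$. Apply Lemma 1 to the nonempty nodes in order, for all coalitions at once. At each stage only finitely many Gaussian laws $\mathcal N(\sum_{E\prec F}\xi_E,\alpha_F)$ arise, and they do not depend on $t$. We obtain sets $\mathcal X_F$ independent of $\Lambda$, and kernels $p_F(x_F\mid(x_E)_{E\prec F})$ bounded below, such that

$$p_{F,m}=p_F\,e^{mt\xi_F-m^2t^2\alpha_F/2}$$

is a probability kernel for $0\le m\le K+1$. Let $p_{F,m}$ be uniform when $F$ is inactive or empty, and put

$$\pi_m=e^{m^2t^2\alpha_*/2}\prod_Fp_{F,m}.$$

The masses of $\pi_m$ are bounded above and below. Its marginal on $J_F$ is obtained by deleting the factors indexed outside $J_F$. Since $\sum_{E\preceq F}\xi_E=x_F$, the pair $(M,M')=(\pi_m,\pi_{m+1})$ satisfies

$$M'|_{J_F}=e^{tx_F+\beta_F}M|_{J_F}\qquad\text{for every active }F,\tag{B.6}$$

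with $\beta_F=(m+\frac12)t^2(\alpha_*-\bar\alpha_F)$. For exposed $F$ we take this number as $\beta_{m,F}$. It has the stated properties.

*Changing one offset.* Suppose that $(M,M')$ satisfies (B.6) with all offsets in $[-t,t]$. Let $F$ be active and not exposed, and let $|\beta'|\le t$. We change the offset of $F$ to $\beta'$, while preserving the other offsets and the marginals of both measures on the coordinates other than $x_F$.

Put $R=(e^{\beta'-\beta_F}-1)M'|_{J_F}$. Extend the pair $(0,-R|_{J_F\setminus\{F\}})$ to $x_F$ with offset $\beta'$, and add $R$ to the second member. This gives a pair $(D,D')$ on $J_F$ such that

$$D'=e^{tx_F+\beta'}D+R,$$

and both members sum to zero over $x_F$. Extend this pair to the remaining nodes $E$ in order, with their offsets $\beta_E$, and add the result to $(M,M')$. We check (B.6) in three cases.

- For $F$, it now holds with offset $\beta'$, by the choice of $R$ and (E1).
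- For $E\prec F$, the correction has zero marginals on $J_E$, since $F\notin J_E$.
- For any other active $E$, all coordinates in $J_E$ are present once $x_E$ has been added. So the correction itself satisfies the relation for $E$.

By (E3), the marginals on the coordinates other than $x_F$ are unchanged. By (E2), the correction has size $O(|\beta'-\beta_F|\,\|M'\|_1/t)$.

For each $m$, start from $(\pi_m,\pi_{m+1})$ and apply this operation to each active node that is not exposed, to reach the prescribed offsets. Call the result $(M_m,M'_m)$. The total correction is $O(c_0+t)$, so the masses stay bounded above and below if $c_0$ and $t$ are small. Relation (B.4) follows from (B.6). Finally, for $l\in\Lambda$ all nodes of $I_l$ are exposed, so both sides of (B.5) equal $\pi_{m+1}|_{I_l}$. ∎

#### Step 3. Stacking the layers

Suppose first that $r<\infty$. Use one layer $x^s=(x_F^s)_F$ for each $s=0,\dots,r-1$, with $x_F^s$ attached to $F$. Take common constants $c_0,C_0$ in Lemma 2, and give the layers the amplitudes

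$$t_{r-1}=t,\qquad t_{s-1}=(C_0/c_0)\,t_s^2.$$

Put $\delta=t_0^2$, so that $\delta=O(t^{2^r})$.

Fix $\Lambda$ and $m$. At an active node $F=T_k^s$ that is not exposed, prescribe

$$\beta^s_{m,F}=\begin{cases}-\beta^{s+1}_{m,T_k^{s+1}}&\text{if }s<r-1\text{ and }T_k^{s+1}\text{ is exposed},\\ 0&\text{otherwise.}\end{cases}$$

This is well defined because $T_k^s$ determines $T_k^{s+1}$. It is allowed because $C_0t_{s+1}^2=c_0t_s$.

For $k\in N_\Lambda$, consider the total offset $\sum_s\beta^s_{m,T_k^s}$. If no $T_k^s$ with $s<r$ is exposed, every term vanishes. Otherwise let $s_0$ be the first layer at which $T_k^s$ is exposed. The terms with $s>s_0$ vanish because their nodes are pinned, and those with $s<s_0-1$ vanish by prescription. If $s_0\ge1$, the two remaining terms cancel. If $s_0=0$, the one remaining term is $O(\delta)$.

If $r=\infty$, use instead a single layer $s\ge1$ with $T^s=T^{s-1}$, of amplitude $t_s=t$. Every exposed active node is then pinned. Prescribe offset zero at the other active nodes, and put $\delta=0$.

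In both cases, let $M_{\Lambda,m}$ and $M'_{\Lambda,m}$ be the products over the layers of the measures of Lemma 2. Let $I_k$ now denote the coordinates of all layers that are attached to subsets of $O_k$. For transparent $k$, define

$$\omega_k(x)=\exp\Big(\sum_st_sx^s_{T_k^s}\Big),\qquad\omega_k'=1.$$

We have shown that

$$(\omega_kM_{\Lambda,m})|_{I_k}=M'_{\Lambda,m}|_{I_k}+O(\delta)\qquad(k\in N_\Lambda),\tag{B.7}$$

$$M_{\Lambda,m+1}|_{I_l}=M'_{\Lambda,m}|_{I_l}\qquad(l\in\Lambda,\ m<K).\tag{B.8}$$

#### Step 4. Combining the coalitions

For each opaque $l$, add a coordinate $\gamma_l\in\{0,1,2\}$ attached to $S_l$. For a small $b>0$, the functions

$$f_0=1,\qquad f_1=b+\mathbb I\{\cdot=1\},\qquad f_2=b+\mathbb I\{\cdot=2\}$$

form a basis of the functions on $\{0,1,2\}$. Define $\omega_l=f_1(\gamma_l)$ and $\omega'_l=f_2(\gamma_l)$.

For $\sigma=(\sigma_l)$ with entries in $\{0,1,2\}$, put $f_\sigma(\gamma)=\prod_lf_{\sigma_l}(\gamma_l)$, and let $|\sigma|$ be the size of $\operatorname{supp}\sigma=\{l:\sigma_l\ne0\}$. A signed measure $M(x,\gamma)$ is specified by an arbitrary choice of its moments

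$$M[\sigma](x)=\sum_\gamma f_\sigma(\gamma)M(x,\gamma).$$

Let

$$\Lambda(\sigma)=\{l\in\operatorname{supp}\sigma:S_{l'}\subseteq O_l\text{ for all }l'\in\operatorname{supp}\sigma\setminus\{l\}\},\qquad m(\sigma)=\#\{l\in\Lambda(\sigma):\sigma_l=1\}.$$

The set $\Lambda(\sigma)$ is a coalition. For a small $a>0$, define $M$ and $M'$ by

$$M[\sigma]=a^{|\sigma|}M_{\Lambda(\sigma),m(\sigma)},\qquad M'[\sigma]=a^{|\sigma|}M'_{\Lambda(\sigma),m(\sigma)}.$$

*Positivity.* If $b=0$, inclusion–exclusion gives $M(x,\gamma)=\sum_\sigma(-1)^{|\sigma|-|\gamma|}M[\sigma](x)$, where the sum is over the $\sigma$ that agree with $\gamma$ on $\operatorname{supp}\gamma$. Hence

$$M(x,\gamma)=a^{|\gamma|}\big(M_{\Lambda(\gamma),m(\gamma)}(x)+O(a)\big),$$

and likewise for $M'$. Fix $a$ so small that these masses are bounded below. The moments are bounded and the change of basis is continuous in $b$. We can therefore fix $b>0$, independent of $t$, for which the masses remain bounded below.

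*Matching the samples.* Let $I_k^+$ consist of $I_k$ and the coordinates $\gamma_l$ with $S_l\subseteq O_k$. We claim that

$$(\omega_kM)|_{I_k^+}=(\omega'_kM')|_{I_k^+}+O(\delta)\qquad\text{for every }k.\tag{B.9}$$

It suffices to compare the moments for $\sigma$ supported in $\{l:S_l\subseteq O_k\}$.

If $k$ is transparent, then $k\in N_{\Lambda(\sigma)}$, and (B.7) applies.

If $k$ is opaque, then $\sigma_k=0$. The moments to compare are $M[\sigma^1]|_{I_k}$ and $M'[\sigma^2]|_{I_k}$, where $\sigma^i$ is $\sigma$ with its $k$-th entry set to $i$. These two indices have the same support, hence the same coalition, and this coalition contains $k$. Moreover, $m(\sigma^1)=m(\sigma^2)+1$. So (B.8) applies, and (B.9) is proved.

#### Step 5. Adding the label

We construct a bounded pair of signed measures $(\nu,\nu')$ on the coordinates $(x,\gamma)$ with three properties.

1. It satisfies (B.9) with no error term for every $k$ such that $A\subseteq O_k$.
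2. The marginal of $\nu$ on the coordinates attached to subsets of $B$ is zero.
3. The total mass of $\nu'$ is $t$.

In the top layer, which has amplitude $t$, start on the nodes contained in $B$ with the zero measure as first member and a point mass of weight $t$ as second member. Extend this pair to the other nodes in order, with zero offsets. In each lower layer, start from the pair of scalars $(1,1)$ and extend it in the same way to all nonempty nodes, using the amplitude of that layer. Let $\nu[0]$ and $\nu'[0]$ be the products over the layers, and let all other moments vanish. The pair is bounded by (E2), and properties 2 and 3 follow from (E1).

For property 1, let $k$ be transparent with $A\subseteq O_k$. By the definition of $r$, its node in the top layer is not contained in $B$. In every layer, therefore, its node is added by an extension, after all other nodes of $I_k$. This gives $(\omega_k\nu[0])|_{I_k}=\nu'[0]|_{I_k}$, and the other moments vanish on both sides. If $k$ is opaque, (B.9) involves only moments with $\sigma\ne0$, so both sides are zero.

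Finally, attach a coordinate $y\in\{-1,1\}$ to $A$, and put $\bar t=t/(2\|M'\|_1)$. For a small constant $\kappa>0$, define

$$P\propto M+\kappa y\,(\nu-\bar tM),\qquad Q\propto M'+\kappa y\,(\nu'-\bar tM').$$

All masses and biasing functions are bounded above and below by positive constants.

A sample observes $y$ only if $A\subseteq O_k$. So (B.9) and property 1 show that, for each $k$, the two laws of the observed coordinates differ by $O(\delta)$. Their masses are bounded below, and Step 0 gives $\chi^2(Q_k,P_k)=O(\delta^2)$. This is $O(t^{2^{r+1}})$ if $r<\infty$ and zero if $r=\infty$.

Since $A\not\subseteq B$, the coordinate $y$ is not attached to a subset of $B$. Properties 2 and 3 then give

$$\mathbb E_P[y\mid Z_B]=-\kappa\bar t,\qquad\mathbb E_Q[y]=\kappa\bar t.$$

As $\bar t$ is at least a constant multiple of $t$, the proof is complete. ∎
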